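# Initializing EM for Mixtures of Linear Regressions: Unequal Lengths, Sharp Radii and Spurious Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees for transformers that learn a mixture of $K$ linear regressions in context by running EM require a starting point within about $1/K$ of the true coefficients. We determine how far this radius can be enlarged for balanced mixtures whose regression vectors are nearly orthogonal and have lengths in $[1,\kappa]$. At high signal-to-noise ratio, a spurious fixed point of population EM can lie at distance $K^{-\alpha(\kappa)}$ from the truth, and no nearer, up to logarithmic factors. The exponent is explicit. It vanishes for $\kappa\le\sqrt2$, changes form at $\sqrt3$ and $\sqrt6$, and increases to $3/4$. Inside this radius, EM converges to the truth if its M-step is confined to a ball around the starting point. Just outside it, for suitable lengths and every nearly orthogonal choice of directions, gradient EM moves away from the truth from an open set of starting points.

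## 1 Introduction

We study how accurately the Expectation-Maximization (EM) algorithm must be initialized in the mixture of regressions (MoR) model. A sample has the form $y=\langle\beta_J^*,x\rangle+v$, where the label $J\in[K]$ is hidden. The goal is to recover $\beta_1^*,\dots,\beta_K^*$.

Jin, Balasubramanian and Lai (2024) construct transformers that solve this problem in context by running gradient EM on the prompt. The proof of their $K$-component guarantee, Theorem 3.1, uses the local analysis of Kwon and Caramanis (2020). With equal mixing weights, that analysis needs every initial vector to be within $cR_{\min}/(K\log K)$ of its target, where $R_{\min}$ is the minimum separation. Their experiments use random unit vectors, and they report little sensitivity to initialization in trained transformers. For well-separated Gaussian mixtures, almost half of $R_{\min}$ is an admissible radius (Segol and Nadler, 2021). One may therefore ask whether the factor $K$ disappears when the regression vectors are nearly orthogonal.

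The answer depends on the ratio $\kappa$ between the longest and the shortest vector. Define

$$
\alpha(\kappa)=\begin{cases}
0, & 1\le\kappa^2\le 2,\\[2pt]
\dfrac{\kappa^2-2}{\kappa^2-1}, & 2\le\kappa^2\le3,\\[8pt]
\dfrac{2\kappa^2-4}{3\kappa^2-5}, & 3\le\kappa^2\le6,\\[8pt]
\dfrac{(\sqrt3\kappa-\sqrt2)^2}{(\sqrt3\kappa-\sqrt2)^2+\kappa^2-1}, & \kappa^2\ge6.
\end{cases}\tag{1}
$$

Our **contributions**, stated up to logarithmic factors, are the following.

- For every nearly orthogonal mixture, EM has no spurious fixed point within $K^{-\alpha(\kappa)}$ of the truth (Theorem 3.1). With a constrained M-step it converges from that distance (Theorem 3.2). Since $\alpha<3/4$, this radius exceeds $1/K$ by a power of $K$.
- The exponent cannot be improved. Beyond this radius gradient EM can move away from the truth, even for exactly orthogonal or random directions (Theorem 4.1), and a spurious fixed point can appear (Theorem 4.2). For example, lengths $1$ and $2$ give the radius $K^{-4/7}$.
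- As a tool, we prove a multiplicative Poisson approximation, with a Lipschitz bound, for the probability that weakly correlated Gaussian variables all avoid a short interval (Lemma C.1).

### 1.1 Related works

**Transformers and mixtures:** Bai et al. (2023) show that attention layers can carry out gradient steps. Pathak et al. (2023) construct a transformer for MoR with known components, and Jin et al. (2024) estimate the components by gradient EM. Our results concern that estimation step. They are not lower bounds for all transformers or all algorithms; see arXiv:2612.50967 for polynomial-time learning of MoR.

**EM algorithm:** EM converges globally for two symmetric regressions (Kwon et al., 2019). For $K$ balanced components, Yi et al. (2016) obtain the radius $cR_{\min}/K^2$ without noise. Kwon and Caramanis (2020) obtain $cR_{\min}/(K\log K)$ with noise, and theirs is the closest earlier result. Candocia et al. (2026) analyze gradient EM from a warm start for mixtures of linear experts. For Gaussian mixtures, Jin et al. (2016) exhibit bad local maxima, and Zhang et al. (2026) study the separation needed for global convergence. Projection onto a ball around the starting point was used for stochastic gradient EM by Balakrishnan et al. (2017).

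**Gaussian extremes and quantization:** Poisson limits for weakly correlated Gaussian variables are classical (Berman, 1964; Leadbetter et al., 1983). We need relative errors for polynomially small probabilities, and we obtain them by repeated conditioning, in the spirit of proofs of the Lovász local lemma. The outward drift in Section 4 reflects a known fact about quantizers: their optimal points are more spread out than the source (Panter and Dite, 1951).

## 2 Preliminaries

**Mixture of regression model:** Let $x\sim\mathcal N(0,I_d)$, $v\sim\mathcal N(0,\vartheta^2)$ and $J\sim\mathrm{Unif}[K]$ be independent, and let $y=\langle\beta_J^*,x\rangle+v$. The signal-to-noise ratio (SNR) is $\eta=R_{\min}/\vartheta$, where $R_{\min}=\min_{j\ne k}\|\beta_j^*-\beta_k^*\|$.

**Definition 2.1.** The mixture is *$(\kappa,\mu)$-incoherent* if the lengths $\lambda_k=\|\beta_k^*\|$ lie in $[1,\kappa]$ and $|\langle\beta_j^*,\beta_k^*\rangle|\le\mu\lambda_j\lambda_k$ for $j\ne k$.

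Independent uniform directions satisfy the second condition with high probability when $d\ge C\mu^{-2}\log K$. For small $\mu$ we have $1\le R_{\min}\le2\kappa$.

**Algorithms:** Given current parameters $(\beta,\pi)$, population EM forms

$$
w_k=\frac{\pi_ke^{-(y-\langle\beta_k,x\rangle)^2/2\vartheta^2}}{\sum_l\pi_le^{-(y-\langle\beta_l,x\rangle)^2/2\vartheta^2}},\qquad L_k(z)=\tfrac12\mathbb E\big[w_k(y-\langle z,x\rangle)^2\big],
$$

and sets $\pi_k^+=\mathbb Ew_k$. There are three versions of the M-step.

- *Exact EM* minimizes $L_k$.
- *Gradient EM*, the version used by Jin et al. (2024), takes $T$ gradient steps on $L_k$ from $\beta_k$, with step size $\gamma\in(0,1]$.
- *Constrained EM with radius $R$* either minimizes $L_k$ over the ball of radius $R$ around $\beta_k^{(0)}$, or takes $T$ such gradient steps projected onto that ball.

Runs start from uniform weights. A *fixed point* is a pair $(\beta,\pi)$ with positive weights, $\pi^+=\pi$ and $\nabla L_k(\beta_k)=0$ for all $k$. No version moves a fixed point.

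**Evaluation:** We measure error by $\operatorname{err}(\beta)=\max_k\|\beta_k-\beta_k^*\|$.

**Standing assumptions:** Fix $\kappa\ge1$ and a sufficiently large constant $A\ge A_0(\kappa)$. Throughout,

$$
\mu=(\log K)^{-A},\qquad K\ge K_0(\kappa,A),\qquad K^6\le\eta<\infty,\qquad\alpha=\alpha(\kappa).
$$

## 3 A region without spurious fixed points

**Theorem 3.1.** *For every $(\kappa,\mu)$-incoherent mixture, a fixed point with $\operatorname{err}(\beta)\le\mu K^{-\alpha}$ satisfies $\beta=\beta^*$.*

The proof also excludes constrained stationary points, which gives a convergence guarantee.

**Theorem 3.2.** *Let $\rho=\mu K^{-\alpha}/3$. For every $(\kappa,\mu)$-incoherent mixture and every starting point with $\operatorname{err}(\beta^{(0)})\le\rho$, constrained EM with radius $2\rho$ satisfies $\beta^{(t)}\to\beta^*$.*

Earlier analyses show that most samples are assigned to the correct component. This is false at our radii, because the $K$ fitted values have typical spacing $1/K$. We instead compare two effects of the samples from one component. The few that are assigned correctly attract its estimate. The rest disturb the other estimates, but their leading contribution cancels. The exponent $\alpha$ marks where the disturbance can overtake the attraction. Both theorems are proved in Appendix A.

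## 4 Sharpness of the radius

### 4.1 Dynamics of gradient EM

**Theorem 4.1.** *Let $\kappa>\sqrt2$. There are lengths $\lambda_1,\dots,\lambda_K\in[1,\kappa]$, taking at most three values, and a set $\mathcal M\subset[K]$ with $|\mathcal M|\ge\sqrt K$, such that the following holds for every $(\kappa,\mu)$-incoherent mixture with these lengths. There is a nonempty open set of starting points with*

$$\operatorname{err}(\beta^{(0)})\le K^{-\alpha}/\mu$$

*from which gradient EM, with any $\gamma\in(0,1]$ and $1\le T\le\log K$, reaches an iterate satisfying $\|\beta_k-\beta_k^*\|\ge\mu/4$ for all $k\in\mathcal M$.*

A polynomially small error thus grows to an inverse polylogarithmic one. The bad starting points simply overestimate the lengths of the vectors in $\mathcal M$. Such an estimate keeps its own samples only when the response is almost zero or extremely large, and longer vectors take most of the large responses away from it.

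Only finitely many iterations are involved. By the uniform law of large numbers, the conclusion therefore also holds for gradient EM on a prompt of length $n$, with $\mu/5$ in place of $\mu/4$ and with probability tending to one as $n\to\infty$.

### 4.2 A spurious fixed point

**Theorem 4.2.** *Let $\kappa>\sqrt2$ and $d\ge K$. Some $(\kappa,\mu)$-incoherent mixture has a fixed point with $0<\operatorname{err}(\beta)\le K^{-\alpha}/\mu$.*

Hence Theorem 3.1 is sharp up to a power of $\log K$. The proofs are in Appendix B.

## 5 Conclusions

For nearly orthogonal mixtures, the ratio of lengths determines how near the truth a spurious fixed point can lie. The factor $K$ in the known initialization condition can be reduced to a polylogarithm when $\kappa\le\sqrt2$, and to $K^{\alpha(\kappa)}$, but no further, when $\kappa>\sqrt2$.

Our convergence theorem is a population statement without a rate, and it uses the constraint in the M-step. We have not shown that the constraint can be dropped, or that the iterates in Theorem 4.1 never return. The logarithmic factors and the condition $\eta\ge K^6$ have not been optimized.

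## References

- Y. Bai, F. Chen, H. Wang, C. Xiong and S. Mei (2023). Transformers as statisticians. *NeurIPS*.
- S. Balakrishnan, M. Wainwright and B. Yu (2017). Statistical guarantees for the EM algorithm. *Ann. Statist.* 45.
- S. Berman (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35.
- A. Candocia, A. Varma and M. Davenport (2026). Provably learning mixtures of linear experts. arXiv:2611.05184.
- C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright and M. Jordan (2016). Local maxima in the likelihood of Gaussian mixture models. arXiv:1609.00978.
- Y. Jin, K. Balasubramanian and L. Lai (2024). In-context learning for mixture of linear regressions. arXiv:2410.14183.
- J. Kwon and C. Caramanis (2020). EM converges for a mixture of many linear regressions. *AISTATS*; arXiv:1905.12106.
- J. Kwon, W. Qian, C. Caramanis, Y. Chen and D. Davis (2019). Global convergence of the EM algorithm for mixtures of two component linear regression. *COLT*.
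- M. Leadbetter, G. Lindgren and H. Rootzén (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.
- *Learning mixtures of linear regressions in polynomial time*. arXiv:2612.50967.
- P. Panter and W. Dite (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* 39.
- R. Pathak, R. Sen, W. Kong and A. Das (2023). Transformers can optimally learn regression mixture models. Preprint.
- N. Segol and B. Nadler (2021). Improved convergence guarantees for learning Gaussian mixture models by EM and gradient EM. arXiv:2101.00575.
- C. F. J. Wu (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* 11.
- X. Yi, C. Caramanis and S. Sanghavi (2016). Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. arXiv:1608.05749.
- Y. Zhang, M. Zhou, W. Xu, M. Fazel and S. Du (2026). Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551.

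## A Proofs of the theorems in Section 3

### A.1 Notation

Put $\ell=\log K$, $\varepsilon=\mu^{1/4}$ and $r=1/(K\ell)$. Constants $c,C$, and those implicit in $\asymp$, depend only on $\kappa$. We write $X\lesssim X'$, or $X=\tilde O(X')$, if $\|X\|\le C\ell^CX'$. Since $C$ does not depend on $A$, every $\tilde O(\varepsilon)$ term below is at most $\ell^{-10}$ for large $A$.

A quantity is *negligible* if it is at most $e^{-c\ell^2}$. Any $K^{O(1)}$ given centered Gaussian variables are bounded by $\ell/\kappa$ times their standard deviations, outside an event of negligible probability. We discard such events using Cauchy–Schwarz.

Let $\Delta_k=\beta_k-\beta_k^*$ and $\delta_k=\|\Delta_k\|$. We always assume $\max_k\delta_k\le\mu$. For a fixed component $j$, set

$$
Y=\langle\beta_j^*,x\rangle,\qquad a_l=\langle\beta_l-\beta_j^*,x\rangle,\qquad W_{jk}=\{|a_k|\le|a_l|\text{ for all }l\}.
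$$

Thus $W_{jk}$ is the event that a noiseless sample from $j$ is assigned to $k$. Define

$$
g_{jk}=\mathbb E[a_kx\,1_{W_{jk}}],\qquad F_j=\langle g_{jj},\Delta_j\rangle/\delta_j=\mathbb E[a_j^21_{W_{jj}}]/\delta_j .
$$

All of these are zero when $\delta_j=0$.

Let $p_k$ be the $\mathcal N(0,\lambda_k^2)$ density and let $Q=\sum_kp_k$. Integrals in $y$ run over $[-\ell,\ell]$. For $k\ne j$, the covariance of $(Y,\langle\beta_k,x\rangle)$ is within $C\mu$ of $\operatorname{diag}(\lambda_j^2,\lambda_k^2)$. So $(Y,a_k)$ has density

$$(1+\tilde O(\mu))\,p_j(y)p_k(y)\qquad\text{for }|y|\le\ell,\ |a_k|\le C\ell\mu.\tag{2}$$

By incoherence, the lines spanned by $\beta_j^*$ and by the vectors $\beta_k-\beta_j^*$, $k\ne j$, make pairwise angles at least $3c_0$, for some $c_0(\kappa)>0$. Call $k\ne j$ *aligned* if its line makes an angle less than $c_0$ with the line of $\Delta_j$. At most one index is aligned.

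Call $\Delta_j$ *radial* if

$$\Delta_j=t_j\beta_j^*/\lambda_j+\zeta_j,\qquad t_j>0,\quad\zeta_j\perp\beta_j^*,\quad\|\zeta_j\|\le t_j/\ell^2.$$

In that case no index is aligned and, outside a negligible event,

$$|Y|\ge1\ \Longrightarrow\ |a_j|\ge\delta_j/(2\kappa).\tag{3}$$

### A.2 Correctly assigned samples

**Lemma A.1.** *For $k\ne j$, both $\mathbb P(W_{jk})$ and $\|\mathbb E[xx^\top1_{W_{jk}}]\|_{\rm op}$ are at most $C\delta_j$, and $\|g_{jk}\|\le C\delta_j^2$. Also $\|g_{jj}-\Delta_j\|\le CK\delta_j^2$.*

*Proof.* Write $a_j=\varrho a_k+z$, where $z$ is independent of $a_k$, $|\varrho|\le\delta_j$ and $\operatorname{Var}z\le\delta_j^2$. On $W_{jk}$ we have $|a_k|\le|a_j|\le2|z|$. Integrate first over $a_k$, which has bounded density. For every unit vector $e$ this gives

$$\mathbb E[(1+\langle e,x\rangle^2)1_{W_{jk}}]\le C\delta_j,\qquad\mathbb E[|a_j\langle e,x\rangle|1_{W_{jk}}]\le C\delta_j^2.$$

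For the last claim use $\Delta_j-g_{jj}=\sum_{k\ne j}\mathbb E[a_jx1_{W_{jk}}]$. ∎

**Lemma A.2.** *Let $\delta=\delta_j\ge r$, and define $y_*>0$ by $Q(y_*)=1/(\delta\ell^2)$. Then $\mathbb P(W_{jj})\gtrsim1/K$ and*

$$F_j\gtrsim\max\{K^{-3}\delta^{-2},\ \delta\,p_j(y_*)\}.$$

*Proof.* We use the elementary bound $\mathbb P(|\mathcal N(m,s^2)|\le\tau)\le C\tau/\max(|m|,s)$.

The event $r/2\le|a_j|\le r$ has probability at least $cr/\delta$. Condition on such a value of $a_j$. If $l\ne j$ is not aligned, $a_l$ has conditional variance at least $c$. If $l$ is aligned, its conditional mean has modulus at least $cr/\delta$. So the probability that $|a_l|\le r$ for some $l\ne j$ is at most $CKr+C\delta\le1/2$. This gives $\mathbb P(W_{jj})\ge cr/\delta$ and $F_j\ge cr^3/\delta^2$.

Next, $1\le Q(y_*)\le K/\ell$ implies $\kappa\le y_*\le\kappa\sqrt{2\ell}$. Condition on $Y\in[y_*,\ell]$. By (2), the probability that $|a_l|\le\ell\delta$ for some $l\ne j$ is at most $4\ell\delta Q(y_*)=4/\ell$. Also

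$$a_j/\delta=(Y/\lambda_j)\cos\varphi+G\sin\varphi$$

for some angle $\varphi$ and an independent standard normal $G$. Hence $|a_j|\ge c\delta$ with conditional probability at least $1/2$. Since $|a_j|\le\ell\delta$ outside a negligible event, $F_j\ge c\delta\,\mathbb P(y_*\le Y\le\ell)\gtrsim\delta p_j(y_*)$. ∎

### A.3 Misassigned samples

To estimate $\langle g_{jk},e\rangle$ for a unit vector $e$, we condition on a small subspace containing $\Delta_j$ and $e$. We first make a harmless perturbation. Append two independent Gaussian coordinates to $x$, with basis vectors $f_1,f_2$. Replace $\Delta_j$ by $\Delta_j+\delta_jK^{-30}f_1$ and $e$ by $e+K^{-30}f_2$. The variables $a_j\pm a_l$, $l\ne j$, have bounded densities, so $\langle g_{jk},e\rangle$ changes by at most $K^{-10}$. We keep the old names.

**Lemma A.3.** *Let $\delta_j>0$ and $k\in[K]$. Put $\xi_j=\beta_j^*$, and $\xi_l=\beta_l$ for $l\ne j$. There is a set $S\supset\{j,k\}$ with $|S|\le C\ell/\varepsilon^2$ such that the projection $\Pi$ onto $\operatorname{span}(\{\xi_l\}_{l\in S},\Delta_j,e)$ satisfies $\|\Pi\beta_l\|\le2\varepsilon$ for all $l\notin S$.*

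*Proof.* Start with $S=\{j,k\}$. Project $\Delta_j/\delta_j$ and $e$ onto $\operatorname{span}(\xi_S)^\perp$. Because of the appended coordinates, the projections span a parallelogram of area between $K^{-60}$ and $2$.

If some $\xi_l$ has a projection longer than $\varepsilon$ on the plane of this parallelogram, add $l$ to $S$. This multiplies the area by at most $(1-\varepsilon^2/4\kappa^2)^{1/2}$, so the procedure stops within $C\ell/\varepsilon^2$ steps.

The Gram matrix of $\xi_S$ is then within $C\mu|S|\le\varepsilon$ of $\operatorname{diag}(\lambda_l^2)$ in operator norm. Hence each remaining $\xi_l$ has a projection of length at most $C\mu\sqrt{|S|}\le\varepsilon$ on $\operatorname{span}(\xi_S)$. ∎

With this $S$, define

$$V(x)=\mathbb P\big(|a_l|\ge|a_k|\text{ for all }l\notin S\ \big|\ \Pi x\big).\tag{4}$$

Given $\Pi x$, the variables $\langle\beta_l,x\rangle$, $l\notin S$, have covariance entrywise within $\varepsilon$ of $\operatorname{diag}(\lambda_l^2)$. Their means $\langle\Pi\beta_l,x\rangle$ are at most $2\ell\varepsilon$ in modulus outside a negligible event. So Lemma C.1 applies to $V$, with center $Y$ and half-width $|a_k|$.

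**Lemma A.4.** *Let $k\ne j$, $\delta=\delta_j>0$ and $H(y)=\min\{\delta,1/Q(y)\}$.*

*(a) We have $\|g_{jk}\|\lesssim\delta\int p_jp_kH^2+K^{-10}$. If $k$ is not aligned, then $\|g_{jk}\|\lesssim\int p_jp_kH^3+K^{-10}$.*

*(b) Suppose $\Delta_j$ is radial, and let $\mathcal Y=\{|y|\le2\}\cup\{Q(y)\le\ell^4/\delta\}$. Then*

$$
g_{jk}=\frac1{2\lambda_k^2}\int\frac{p_jp_k}{Q^3}\Big[\Big(1-\frac{y^2}{\lambda_k^2}\Big)\beta_k^*-\frac{y^2}{\lambda_j^2}\beta_j^*\Big]dy+\tilde O\Big(\int\frac{p_jp_k}{Q^3}(\varepsilon+1_{\mathcal Y})\,dy+K^{-10}\Big).
$$

*Proof.* **Step 1: cancellation.** Write $a=a_k$. Let $\chi=1\{|a|\le|a_j|\}$, and let $\chi_S$ indicate that $|a|\le|a_l|$ for all $l\in S\setminus\{j,k\}$. Then

$$\langle g_{jk},e\rangle=\mathbb E[a\,\Phi(x)],\qquad\Phi=\langle e,x\rangle\chi\chi_SV.$$

Choose $u\in\operatorname{span}(\xi_S)$ with $\langle u,\xi_l\rangle=1\{l=k\}$ for $l\in S$. The Gram estimate gives $u=\beta_k/\lambda_k^2+O(\varepsilon)$.

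The map $\tilde x=x-2au$ is an involution that preserves Lebesgue measure. It reverses $a$, and it fixes $Y$ and $\chi_S$. Take the part of $\{|a|\le\ell\delta\}$ on which the Gaussian bounds of Section A.1 hold, together with its image under this map. Restricting to this invariant set has negligible cost. On it, a change of variables gives

$$\mathbb E[a\Phi(x)]=\tfrac12\mathbb E\big[a\big(\Phi(x)-R\,\Phi(\tilde x)\big)\big],\qquad R=e^{2a\langle u,x\rangle-2a^2\|u\|^2}.$$

Put $\psi=e^{-2|a|Q(Y)}1\{|a|\le\ell\delta\}$. The remaining factors of $\Phi$ behave as follows.

- By Taylor expansion, $\langle e,x\rangle-R\langle e,\tilde x\rangle=2a(\langle e,u\rangle-\langle u,x\rangle\langle e,x\rangle)+\tilde O(a^2)$.
- The conditional means move by at most $C\varepsilon|a|$. By Lemma C.1, up to negligible terms, $V(x)=(1+\tilde O(\varepsilon))\psi$ and $V(\tilde x)-V(x)=\tilde O(\varepsilon|a|\psi)$.
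- The variable $a_j$ moves by at most $C\delta|a|$. So $\chi$ can change only on $\mathcal B=\{\,||a_j|-|a||\le C\delta|a|\,\}$.

With $B=\mathbb E[|a|\psi1_{\mathcal B}]$, we obtain

$$
\langle g_{jk},e\rangle=\mathbb E\big[a^2\psi\chi\chi_S(\langle e,u\rangle-\langle u,x\rangle\langle e,x\rangle)\big]+\tilde O\big(\varepsilon\mathbb E[a^2\psi]+B+K^{-10}\big).\tag{5}
$$

By (2), $\mathbb E[a^2\psi]\lesssim\int p_jp_kH^3$.

**Step 2: the boundary term.** Divide $[-\ell,\ell]$ into intervals of length about $1/\ell$. On each of them $p_j$, $p_k$ and $Q$ vary by bounded factors. Fix one, and let $y_0$ be its point nearest zero. Only $|a|\le h:=\min\{\ell\delta,\ell^2/Q(y_0)\}$ contributes non-negligibly, and $h\lesssim H(y_0)$.

Write $a_j=\varrho_1Y+\varrho_2a+z$, with $z$ independent of $(Y,a)$ and $|\varrho_2|\le C\delta$. Given $(Y,z)$, the event $\mathcal B\cap\{|a|\le h\}$ confines $a$ to two intervals of length at most $C\delta h$. By (2), the contribution to $B$ is at most $C\delta h^2p_j(y_0)p_k(y_0)$. Summing over the intervals proves the first bound in (a).

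If $h\ge\delta/\ell^2$, then already $\delta h^2\lesssim h^3$. Suppose instead that $h<\delta/\ell^2$ and that $k$ is not aligned. The covariance of $(a,a_j/\delta)$ then has eigenvalues in $[c,C]$. The event $\mathcal B\cap\{|a|\le h\}$ confines this pair to a set of area at most $Ch^2$, within distance $C/\ell^2$ of the origin. Given the pair, $Y$ has mean $O(\ell^{-2})$ and variance at most

$$\operatorname{Var}(Y\mid a)=(\lambda_j^{-2}+\lambda_k^{-2})^{-1}+O(\mu).$$

So $|Y|\ge|y_0|$ has conditional probability at most $Cp_j(y_0)p_k(y_0)$. The contribution to $B$ is at most $Ch^3p_j(y_0)p_k(y_0)$, which completes (a).

**Step 3: radial errors.** Suppose $|Y|\ge1$ and $Q(Y)\ge\ell^3/\delta$. If $|a|>\delta/(3\kappa)$, then $\psi$ is negligible. Otherwise (3) shows that $\chi=1$ and that $\mathcal B$ fails. By Step 2, therefore, $B$ is covered by the error in (b). So is the cost of replacing $\chi$ by $1\{|a|\le\delta/(3\kappa)\}$.

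Given $(Y,a)$, the probability that $\chi_S=0$ is at most $C|S||a|\lesssim\varepsilon$, so $\chi_S$ may be dropped. Finally, substitute into (5) the density (2) and the identities

$$
\langle u,x\rangle=\frac Y{\lambda_k^2}+\tilde O(\varepsilon),\qquad\mathbb E[x\mid Y,a]=Y\Big(\frac{\beta_j^*}{\lambda_j^2}+\frac{\beta_k^*}{\lambda_k^2}\Big)+\tilde O(\mu),\qquad\int_{\mathbb R}a^2e^{-2|a|Q}da=\frac1{2Q^3}.
$$

Extending the integral over $a$ to $\mathbb R$ matters only on $\mathcal Y$. This proves (b). ∎

### A.4 Comparing the two effects

**Proposition A.5.** *If $\delta_j\le\mu K^{-\alpha}$, then $\sum_{k\ne j}\|g_{jk}\|\le F_j/2$. If also $\delta_j\ge K^{-2}$, then $F_j\ge cK^{-2}$.*

*Proof.* For $\delta=\delta_j\le r$ both claims follow from Lemma A.1. Assume $\delta>r$.

We have $\delta p_kH^2\le QH^3$, whichever value $H$ takes. This covers the one possible aligned index, so Lemma A.4 gives

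$$\sum_{k\ne j}\|g_{jk}\|\lesssim\int p_jQH^3+K^{-9}\lesssim D_j:=\max_{0\le y\le y_*}\frac{p_j(y)}{Q(y)^2}.$$

Here we used $H\le1/Q$ below $y_*$. Above $y_*$ we used $H\le\delta\le1/Q(y_*)$ and the monotonicity of $p_jQ$. Note that $D_j\ge cK^{-2}$.

Let $y$ attain the maximum. Write $Q(y)=K^q$ with $q\in[0,1]$, and put $b=\lambda_j^{-2}$ and $\theta=b\kappa^2$. Since all lengths lie in $[1,\kappa]$,

$$Q(y)\ge cKe^{-y^2/2},\qquad Q(y_*)\le Q(y)e^{-(y_*^2-y^2)/2\kappa^2}.$$

These imply $p_j(y)\le CK^{(q-1)b}$ and $p_j(y)\lesssim(\delta K^q)^\theta p_j(y_*)$. By Lemma A.2,

$$D_j/F_j\lesssim\min\big\{\delta^2K^{3-b-(2-b)q},\ \delta(\delta K^q)^{\theta-2}\big\}.$$

If $\theta\le2$, the second term is $\tilde O(\mu)$, because $\delta K^q\ge\ell^{-2}$. If $\theta>2$, Lemma C.2 shows that $3-b-(2-b)q\le2\alpha$ or $q(\theta-2)\le\alpha(\theta-1)$. One of the two terms is then at most $\mu$. Thus $D_j\lesssim\mu F_j$, and both claims follow. ∎

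### A.5 Noise and mixing weights

Write $G_k=K\nabla L_k(\beta_k)$.

**Lemma A.6.** *The condition $\min_k\pi_k\ge K^{-3}$ is preserved by the weight update and holds at every fixed point with $\operatorname{err}(\beta)\le\mu$. Under this condition,*

$$G_k=\sum_jg_{jk}+\tilde O(K^{-4}),\qquad K\pi_k^+=\sum_j\mathbb P(W_{jk})+\tilde O(K^{-4}),\qquad\|\nabla^2L_k\|_{\rm op}\le C\mu.$$

*Proof.* Fix $j$ and $k$. Each $a_k\pm a_l$, $l\ne k$, has bounded density. Outside an event of probability $\tilde O(K\vartheta)=\tilde O(K^{-5})$, we therefore have $|v|\le\ell\vartheta$ and $||a_k|-|a_l||\ge3\ell\vartheta$ for all $l\ne k$. The noisy residuals $|a_k-v|$ and $|a_l-v|$ are then in the same order as the noiseless ones, and differ by at least $\ell\vartheta$.

If all weights are at least $K^{-3}$, it follows that $w_k-1_{W_{jk}}$ is negligible there. Summing over $j$ and using Lemma A.1 gives the three estimates.

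For arbitrary positive weights take $j=k$. On $W_{kk}$, outside the same exceptional event, $w_k\ge\pi_k/(\pi_k+e^{-\ell^2/2})$. Lemmas A.1 and A.2 give $\mathbb P(W_{kk})\gtrsim1/K$. Hence $\pi_k^+\gtrsim K^{-2}\min\{1,K^3\pi_k\}$, which proves the first assertion. ∎

### A.6 Proof of Theorems 3.1 and 3.2

Suppose that

$$\operatorname{err}(\beta)\le\mu K^{-\alpha},\qquad\min_k\pi_k\ge K^{-3},\qquad\langle G_k,\Delta_k\rangle\le0\ \text{ for all }k.\tag{6}$$

Lemma A.6 and Proposition A.5 give

$$
0\ge\sum_{k:\,\delta_k>0}\frac{\langle G_k,\Delta_k\rangle}{\delta_k}\ge\sum_j\Big(F_j-\sum_{k\ne j}\|g_{jk}\|\Big)-\tilde O(K^{-3})\ge\frac12\sum_jF_j-\tilde O(K^{-3}).
$$

By the second claim of the proposition, (6) forces $\operatorname{err}(\beta)<K^{-2}$.

A fixed point as in Theorem 3.1 satisfies (6). Lemmas A.1 and A.6 then give $|K\pi_k-1|\le1/2$. By Proposition C.3, exact EM started there converges to $\beta^*$. Since it does not move, $\beta=\beta^*$. This proves Theorem 3.1.

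For Theorem 3.2 we use the standard monotonicity argument of Wu (1983). The iterates stay in a compact set on which $\operatorname{err}(\beta)\le3\rho$ and $\min_k\pi_k\ge K^{-3}$. The update is continuous there. It increases the log-likelihood strictly unless $\pi^+=\pi$ and each $\beta_k$ minimizes $L_k$ over its ball. Every limit point therefore has these two properties.

The balls contain the $\beta_k^*$, so such a point satisfies (6) and has error below $K^{-2}<\rho$. It is thus interior to the balls, and hence a fixed point. Theorem 3.1 gives $\beta=\beta^*$. ∎

## B Proofs of the theorems in Section 4

### B.1 Radial errors are weakly attracted

**Lemma B.1.** *If $\Delta_j$ is radial and $\delta=\delta_j\ge K^{-3/4}$, then*

$$\|g_{jj}\|\lesssim K^{-3}\delta^{-2}+\delta\,\mathbb P\big(Q(Y)\le\ell^3/\delta\big).$$

*Proof.* Fix a unit vector $e$, use Lemma A.3 with $k=j$, and put $h=\ell^3/K$.

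First consider $|a_j|>h$, and apply Lemma C.1 conditionally on $Y$. If $|Y|\le1$, the probability that $|a_l|\ge h$ for all $l\ne j$ is negligible. If $|Y|\ge1$ and $Q(Y)>\ell^3/\delta$, then (3) and the same lemma show that $W_{jj}$ has negligible probability. The remaining values of $Y$ give the second term.

Now consider $|a_j|\le h$. No index is aligned, so each pair $(a_j/\delta,a_l)$ has bounded density. Dropping the constraints indexed by $S$ therefore costs $\tilde O(|S|h^3/\delta)\lesssim h^3/\delta^2$. What remains is

$$\mathbb E\big[a_j\langle e,x\rangle V(x)1\{|a_j|\le h\}\big].$$

Reflection in $\Delta_j^\perp$ preserves the Gaussian measure, reverses $a_j$, and moves $x$ by at most $2h/\delta$. Moving the center of the interval in (4) is equivalent to moving all the means. By Lemma C.1, the reflection changes $\langle e,x\rangle V(x)$ by $\tilde O(h/\delta)$. Since $\mathbb P(|a_j|\le h)\le h/\delta$, the expectation is $\tilde O(h^3/\delta^2)$. ∎

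### B.2 The three lengths

Take the maximizing pair $(b,q)$ of Lemma C.2, and put $\theta=b\kappa^2>2$. It satisfies

$$2\alpha\le3-b-(2-b)q,\qquad\alpha(\theta-1)=q(\theta-2),\qquad\max\{\alpha,\tfrac12\}<q\le1.\tag{7}$$

Set $\lambda=b^{-1/2}$, $Q_1=\varepsilon K^q$ and $t_0=K^{-\alpha}/\varepsilon^2$. The mixture has three classes:

- a set $\mathcal M$ of $m=\lfloor\frac13Q_1(K/Q_1)^b\rfloor$ vectors of length $\lambda$;
- $\lfloor\frac13Q_1(K/Q_1)^{1/\kappa^2}\rfloor$ vectors of length $\kappa$;
- the remaining vectors, at least $K/3$ of them, of length $1$.

Each class has at least $\sqrt K$ members. Let $p$ be the $\mathcal N(0,\lambda^2)$ density. Define $y_1>0$ by $e^{y_1^2/2}=K/Q_1$, and write $s=(y^2-y_1^2)/2$. Then $y_1\to\infty$, and

$$mp(y)\asymp Q_1e^{-bs},\qquad Q(y)\asymp Q_1\max\{e^{-s},e^{-s/\kappa^2}\}.\tag{8}$$

Put $D_0=p(y_1)/Q_1^2\asymp K^{-b}Q_1^{b-2}$. Since $Q_1\le\varepsilon K$, we have $K^{-2}\le C\varepsilon D_0$.

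**Lemma B.2.** *Suppose that $\Delta_k$ is radial for $k\in\mathcal M$ and that $\delta_l\le r$ for $l\notin\mathcal M$. Suppose also that $\min_k\pi_k\ge K^{-3}$.*

*(a) For $l\notin\mathcal M$, $\|G_l-\Delta_l\|\le r/4$.*

*(b) If $t_k\ge t_0$ for all $k\in\mathcal M$, then $G_k=-D\big(\beta_k^*/\lambda+\tilde O(\varepsilon)\big)$ for all $k\in\mathcal M$, where $D>0$ depends only on the lengths.*

*Proof.* By Lemma A.4(a), for any $k$,

$$\sum_{j\notin\mathcal M,\ j\ne k}\|g_{jk}\|\lesssim Kr^3+K^{-9}\lesssim K^{-2}.\tag{9}$$

(a) By (8), $mpp_l/Q^3$ is at most $CQ_1^{-2}e^{(3-b)s}$ for $s\le0$, and at most $CQ_1^{-2}e^{-(b-2/\kappa^2)s}$ for $s\ge0$. Lemma A.4(a) thus gives $\sum_{j\in\mathcal M}\|g_{jl}\|\lesssim Q_1^{-2}$, which is $o(r)$ because $q>1/2$. Combine this with (9), Lemma A.6 and $\|g_{ll}-\Delta_l\|\le Cr/\ell$.

(b) Define

$$D=\frac{m-1}{2\lambda}\int\frac{p^2}{Q^3}\Big(\frac{y^2}{\lambda^2}-1\Big)dy.$$

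By (8),

$$
\frac{mp^2}{Q^3}\asymp D_0\begin{cases}e^{(3-2b)s},&s\le0,\\ e^{-(2\theta-3)s/\kappa^2},&s\ge0.\end{cases}\tag{10}
$$

The range $|y-y_1|\le1/y_1$ contributes at least $cD_0$ to $D$. The integrand is negative only for $|y|\le\lambda$, and this range contributes $O(K^{-2})=O(\varepsilon D_0)$. Hence $D\ge cD_0$.

Sum Lemma A.4(b) over $j\in\mathcal M\setminus\{k\}$. The terms in $\beta_k^*$ give $-D\beta_k^*/\lambda$. The terms in $\beta_j^*$ give $\tilde O(\varepsilon D_0)$, because $\|\sum_j\beta_j^*\|\le Cm\sqrt{\mu+1/m}$. By (10), the error terms total

$$\tilde O\big(\varepsilon D_0+K^{-2}+D_0(t_0Q_1)^{3-2\theta}\big).$$

This is $\tilde O(\varepsilon D_0)$, since $q>\alpha$.

Finally, Lemma B.1, (7) and (8) give

$$\frac{\|g_{kk}\|}{D_0}\lesssim\frac{K^{-3}t_0^{-2}}{D_0}+t_0^{1-\theta}Q_1^{2-\theta}\le C\varepsilon^4+\varepsilon^\theta.$$

Together with (9) and Lemma A.6, this proves (b). ∎

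### B.3 Proof of Theorem 4.1

Start in the open set given by

$$t_0<t_k<2t_0,\quad\|\zeta_k\|<t_k/\ell^2\quad(k\in\mathcal M),\qquad\qquad\delta_l<r\quad(l\notin\mathcal M).$$

The initial error is at most $3t_0\le K^{-\alpha}/\mu$. Put $\gamma'=\gamma T/K\le1$. By Lemma A.6 the weights remain at least $K^{-3}$, and one iteration is

$$\beta_k^+=\beta_k-\gamma\sum_{i=0}^{T-1}(I-\gamma\nabla^2L_k)^i\nabla L_k(\beta_k)=\beta_k-\gamma'\big(I+\tilde O(\mu)\big)G_k.$$

Suppose the hypotheses of Lemma B.2(b) hold and all $t_k\le\mu/2$. For $l\notin\mathcal M$ we get $\delta_l^+\le(1-\gamma')r+\gamma'r/2\le r$. For $k\in\mathcal M$,

$$t_k^+=t_k+\gamma'D(1+\tilde O(\varepsilon)),\qquad\|\zeta_k^+\|\le\|\zeta_k\|+\gamma'D\,\tilde O(\varepsilon)\le t_k^+/\ell^2.$$

The hypotheses therefore persist until some $t_k$ exceeds $\mu/2$, which happens after finitely many iterations. All the $t_k$ start at $o(\mu)$ and grow at the same rate up to a factor $1+o(1)$. At that time they all exceed $\mu/4$. ∎

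### B.4 Proof of Theorem 4.2

Let the three classes be regular simplices centered at the origin, in mutually orthogonal subspaces. This mixture is $(\kappa,\mu)$-incoherent. Number the classes so that $\mathcal M$ is class 2. For $k$ in class $i$, set

$$\beta_k=\beta_k^*+z_i\beta_k^*/\lambda_k,\qquad(z_1,z_2,z_3)\in[-r,r]\times[r,t_0]\times[-r,r].$$

Let $\pi$ range over the probability vectors that are constant on classes and have entries at least $K^{-3}$.

Consider the orthogonal symmetries of the mixture that preserve each class and fix $\beta_k^*$. Their common fixed space is the line through $\beta_k^*$. Hence $G_k=\Gamma_i\beta_k^*/\lambda_k$, where $\Gamma_i(z,\pi)$ is continuous and depends only on the class. Also $\pi^+$ is constant on classes.

By Lemma B.2(a), $\Gamma_i$ has the sign of $z_i$ when $i\in\{1,3\}$ and $|z_i|=r$. By Lemma B.2(b), $\Gamma_2<0$ when $z_2=t_0$. When $z_2=r$ all errors are at most $r$, and Lemmas A.1 and A.6 give $\Gamma_2>0$.

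Apply Brouwer's theorem to the map

$$(z_1,z_2,z_3,\pi)\mapsto(z_1-\Gamma_1,\ z_2+\Gamma_2,\ z_3-\Gamma_3,\ \pi^+),$$

with each of the first three coordinates clipped to its interval. The sign conditions exclude the endpoints. So at a fixed point of this map, $\Gamma_1=\Gamma_2=\Gamma_3=0$ and $\pi^+=\pi$. This is a fixed point of EM with $r<\operatorname{err}(\beta)<t_0\le K^{-\alpha}/\mu$. ∎

## C Auxiliary results

**Lemma C.1.** *Let $\mathcal J\subset[K]$ omit at most $\ell^2/\varepsilon^2$ indices. Let $(Z_l)_{l\in\mathcal J}$ be Gaussian, with mean $\mathbf m$ satisfying $\|\mathbf m\|_\infty\le20\ell\varepsilon$ and covariance entrywise within $\varepsilon$ of $\operatorname{diag}(\lambda_l^2)$. For $|y|\le\ell$ and $0\le\tau\le\ell^2\mu$, let $V(\mathbf m)$ be the probability that no $Z_l$ lies in $I=[y-\tau,y+\tau]$. Then, up to negligible additive errors,*

$$V(\mathbf m)=(1+\tilde O(\varepsilon))e^{-2\tau Q(y)},\qquad|V(\mathbf m)-V(\mathbf m')|\lesssim\|\mathbf m-\mathbf m'\|_\infty\,e^{-2\tau Q(y)}$$

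*for any two such means.*

*Proof.* We may assume that the covariance is nonsingular: mix it with $\operatorname{diag}(\lambda_l^2)$ and pass to the limit. We may also assume $\tau Q(y)\le\ell^2$. The result at equality, together with monotonicity, makes $V$ negligible for larger $\tau$.

Let $N=\lceil\ell^2\rceil$. For $0\le i\le N$, say that a Gaussian vector indexed by a subset of $[K]$ has *level $i$* if its means are at most $20\ell\varepsilon(i+1)$ in modulus and its covariance is entrywise within $\varepsilon(1+i/N)$ of $\operatorname{diag}(\lambda_l^2)$. Its regression coefficients on any one coordinate are at most $4\varepsilon$. Conditioning on $Z_l=z$ with $|z|\le2\ell$ therefore moves the other means by at most $12\ell\varepsilon$ and the covariances by at most $8\varepsilon^2$. For $i<N$ the result has level $i+1$.

On $[-2\ell,2\ell]$, the density $f_l$ of $Z_l$ satisfies $f_l=(1+\tilde O(\varepsilon))p_l$ and $|f_l'|\le C\ell f_l$. In particular $\sum_l\int_If_l\le C\ell^2$. Also $\mathbb P(|Z_l|>2\ell)\le\omega:=e^{-\ell^2/\kappa^2}$.

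We prove by downward induction that every vector of level $i$ satisfies

$$\|\nabla_{\mathbf m}V\|_1\le\ell^4V+\omega_i,\qquad\text{where }\ \omega_N=K,\quad\omega_i=\tfrac12\omega_{i+1}+\ell^4\omega.\tag{11}$$

Let $V_l(z)$ be the probability that the other coordinates avoid $I$, given $Z_l=z$. Moving the $l$th mean is the same as moving the interval forbidden to $Z_l$ in the opposite direction. Hence

$$\frac{\partial V}{\partial m_l}=\int_I(f_lV_l)'(z)\,dz.\tag{12}$$

This has modulus at most $1$, which proves (11) for $i=N$.

Assume (11) at level $i+1$. Then

$$|V_l'|\le4\varepsilon(\ell^4V_l+\omega_{i+1})\quad\text{on }[-2\ell,2\ell].$$

By Grönwall's inequality, $|V_l(z')-V_l(z)|\le C\varepsilon\ell^5(V_l(z)+\omega_{i+1})$ there. Since $V=\int_{I^c}f_lV_l$ and $\int_If_l\le\varepsilon$, it follows that

$$|V_l(z)-V|\le C\varepsilon\ell^5(V+\omega_{i+1})+C\omega\qquad(|z|\le2\ell).\tag{13}$$

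Insert these bounds into (12) and sum over $l$:

$$\|\nabla_{\mathbf m}V\|_1\le C\ell^3V+C\varepsilon\ell^8\omega_{i+1}+C\ell^3\omega.$$

This completes the induction. Both $\omega_0$ and $\omega_1$ are negligible.

Now differentiate in $\tau$ at level $0$. By (13), up to a negligible term,

$$\frac{dV}{d\tau}=-\sum_{l\in\mathcal J}\sum_\pm f_l(y\pm\tau)V_l(y\pm\tau)=-2(1+\tilde O(\varepsilon))\sum_{l\in\mathcal J}p_l(y)\,V.$$

Integrate from $V=1$ at $\tau=0$, using $\tau Q(y)\le\ell^2$ and $\tau\sum_{l\notin\mathcal J}p_l(y)\lesssim\varepsilon$. This gives the first claim. The second follows by integrating (11) along the segment from $\mathbf m$ to $\mathbf m'$. ∎

**Lemma C.2.** *For $\kappa>\sqrt2$,*

$$\alpha(\kappa)=\max_{2/\kappa^2<b\le1,\ 0\le q\le1}\ \min\Big\{\frac{3-b-(2-b)q}2,\ q\,\frac{b\kappa^2-2}{b\kappa^2-1}\Big\}<\frac34.$$

*The maximum is attained at a pair with $b=\min\{1,\sqrt6/\kappa\}$ that satisfies (7).*

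*Proof.* Fix $b$ and put $\theta=b\kappa^2$. The first expression decreases in $q$ to the value $1/2$, and the second increases.

If $\theta\le3$, the best choice is $q=1$, with value $(\theta-2)/(\theta-1)\le1/2$. For $\kappa^2\le3$, taking $b=1$ gives (1).

If $\theta\ge3$, the two expressions cross at some $q\le1$. Their common value $\alpha_b\ge1/2$ is less than $q$ and satisfies

$$\frac1{\alpha_b}=1+\frac{\kappa^2-1}{3\kappa^2+2-b\kappa^2-6/b}.$$

The denominator is less than $3(\kappa^2-1)$, so $\alpha_b<3/4$. It is concave in $b$ and largest at $b=\min\{1,\sqrt6/\kappa\}$. There it equals $2\kappa^2-4$ if $\kappa^2\le6$, and $(\sqrt3\kappa-\sqrt2)^2$ if $\kappa^2\ge6$. This gives (1). ∎

**Proposition C.3** (Kwon and Caramanis, 2020, Theorem 3.1 of the arXiv version, for equal weights). *There are universal constants $C,c>0$ such that population exact EM converges to $\beta^*$ whenever*

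$$\eta\ge CK\log^2K,\qquad\max_k|K\pi_k^{(0)}-1|\le\tfrac12,\qquad\operatorname{err}(\beta^{(0)})\le\frac{cR_{\min}}{K\log K}.$$
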